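\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{A Short Convergence Proof for Compressed Proximal Federated Learning on Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
FedCEF, due to Qiu, Ouyang, Xiong, You, Liu and Shi, combines local proximal steps, momentum and biased compression for non-convex federated composite optimization. Its convergence theorem was derived from five coupled per-round estimates and a four-term Lyapunov function. We give a short proof that uses no Lyapunov function. Each error is measured by its norm over the whole run. One elementary lemma then bounds the momentum and compression errors, and the triangle inequality bounds the client drift. The proof recovers the original theorem with its stated constants. It also needs no bound on the subgradients of the regularizer, removes the corresponding residual term, and allows larger step sizes.
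\end{abstract}

\begin{IEEEkeywords}
Federated Composite Optimization, Error Feedback, Momentum, Small-Gain Argument.
\end{IEEEkeywords}

\section{Introduction}
In federated learning, clients with different data train one model through a server. They save communication by taking several local steps per round and by compressing their messages. Both devices distort the gradient information that reaches the server. If the objective contains a non-smooth regularizer, these distortions also pass through a nonlinear proximal map.

Qiu et al.\ \cite{qiu} designed FedCEF for this setting. Their main result \cite[Theorem 1]{qiu} bounds the mean squared proximal gradient over $T$ rounds by an $\mathcal O(1/T)$ term, a variance term, and a residual that depends on a subgradient bound. It allows arbitrary data heterogeneity and any contractive compressor. The proof establishes a descent inequality, three error recursions and a drift estimate, and then balances them in a weighted potential. The aim of this paper is to prove the same theorem by a simpler route.

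\subsection{Related work}
\textbf{Heterogeneity and Compression.} The drift correction in FedCEF comes from SCAFFOLD \cite{scaffold}, and its compression rule from EF21 \cite{ef21}. For smooth problems, Fatkhullin et al.\ \cite{sgdm} added momentum to EF21, and SCAFCOM \cite{scafcom} combined such a scheme with local steps. The division of the error into a local momentum error, its average, and a compression error belongs to this line of work. We keep that division but not the Lyapunov analysis that accompanies it.

\textbf{Composite Optimization.} The decoupled local proximal update is due to Zhang et al.\ \cite{zhang}, whose bound also has a subgradient residual. Proximal EF21 with exact gradients is analyzed in \cite{bells}, and proximal momentum on one machine in \cite{gao}. Huang et al.\ \cite{nmap} avoid bounded subgradients and obtain linear speedup for a different, uncompressed method, using a multistep Lyapunov argument. None of these results covers FedCEF, and we know of no proof of its theorem other than the one in \cite{qiu}.

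\textbf{Small-Gain Arguments.} Bounding the norms of whole sequences in terms of one another is the small-gain method of control theory. Nedi\'c et al.\ \cite{diging} used it to prove geometric rates in distributed optimization. We use a mean-square form of the idea. Unsquared error norms also occur in analyses of normalized error feedback, such as \cite{sadiev}.

\subsection{Contributions}
\begin{enumerate}
\item We prove \cite[Theorem 1]{qiu} without a potential function. A single lemma replaces the three error recursions, and no recursion over the local steps is needed.
\item The same proof gives a stronger statement. The subgradient assumption and its residual disappear, and the admissible step size is linear, rather than quadratic, in the momentum parameter and the compression gap.
\end{enumerate}

\textit{Notations.} The Euclidean norm is $\|\cdot\|$, and a bar denotes an average over clients: $\bar y=\frac1N\sum_i y_i$. For $s>0$, $\prox_{sh}(w)$ is the minimizer of $h(\cdot)+\|\cdot-w\|^2/(2s)$. We use two textbook facts about proper closed convex $h$ \cite[Ch.~6]{beck}: $\prox_{sh}$ is $1$-Lipschitz, and
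\begin{equation}\label{eq:opt}
y=\prox_{sh}(w)\iff (w-y)/s\in\partial h(y).
\end{equation}

\section{Problem Formulation}
The $N$ clients seek to solve
\[
\min_{x\in\R^p}F(x):=f(x)+h(x),\qquad f:=\frac1N\sum_{i=1}^N f_i .
\]
We take $F^*:=\inf F>-\infty$ and a starting point $z^0$ with $h(z^0)<\infty$, since otherwise the convergence bounds are vacuous.

\begin{assumption}\label{as:1}
Each $\nabla f_i$ is $L$-Lipschitz. In particular, $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$.
\end{assumption}

\begin{assumption}\label{as:2}
The function $h:\R^p\to\R\cup\{+\infty\}$ is proper, closed and convex.
\end{assumption}

\begin{assumption}[Stochastic Gradients]\label{as:3}
Each query of client $i$ at a point $x$ uses a fresh, independent mini-batch of size $B$. It returns $g_i(x)$ with $\E g_i(x)=\nabla f_i(x)$ and $\E\|g_i(x)-\nabla f_i(x)\|^2\le\sigma^2/B$.
\end{assumption}

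\begin{assumption}[Contractive Compressor]\label{as:4}
There is $q\in[0,1)$ such that each call to the compressor, given its input $x$, satisfies $\E\|\mathcal C(x)-x\|^2\le q^2\|x\|^2$.
\end{assumption}

\begin{remark}[Comparison of Assumptions]
These are Assumptions 1--3 and Definition 1 of \cite{qiu}, with the independence used in its proofs written out. We omit one hypothesis made there, the bound $B_h$ on the subgradients of $h$. Thus $h$ may, for example, be the indicator of a closed convex set.
\end{remark}

\section{The FedCEF Algorithm}
Fix step sizes $\alpha,\beta>0$, a momentum parameter $\eta\in(0,1]$, and a number $K$ of local steps. The server learning rate $\eta_g$ is defined by $\beta=\alpha\eta_gK$. Start from $v_i^0=c_i^0=0$, and write $c^t=\frac1N\sum_i c_i^t$. In round $t=0,\dots,T-1$, with $x_i^{t,0}=z^t$ and $g_i^{t,k}=g_i(x_i^{t,k})$, FedCEF computes
\begin{align}
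x_i^{t,k}&=\prox_{k\alpha h}\Big(z^t-\alpha\sum_{\ell=0}^{k-1}\big(g_i^{t,\ell}+c^t-c_i^t\big)\Big),\qquad 1\le k\le K,\label{eq:x}\\
v_i^{t+1}&=(1-\eta)v_i^t+\frac\eta K\sum_{k=0}^{K-1}g_i^{t,k},\label{eq:v}\\
c_i^{t+1}&=c_i^t+\mathcal C(v_i^{t+1}-c_i^t),\label{eq:c}\\
z^{t+1}&=\prox_{\beta h}(z^t-\beta c^{t+1}).\label{eq:z}
\end{align}
This is \cite[Algorithm 1]{qiu} with its pre-proximal variables substituted out. We denote by $\mathcal F_t$ the history before round $t$. It determines $z^t$ and all $v_i^t$ and $c_i^t$.

\section{Theoretical Analysis}
As in \cite{qiu}, stationarity is measured by the proximal gradient mapping
\[
G_\beta(z):=\frac1\beta\Big(z-\prox_{\beta h}\big(z-\beta\nabla f(z)\big)\Big).
\]
For a family $y=(y_i^t)$ of random vectors, define the \emph{trajectory norm} by
\[
\tn{y}^2:=\sum_t\frac1N\sum_{i=1}^N\E\|y_i^t\|^2 ,
\]
where $t$ runs over the rounds for which $y$ is defined. A family without a client index is regarded as constant in $i$. This is an $L^2$ norm, and
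\begin{equation}\label{eq:center}
\tn{y}^2=\tn{\bar y}^2+\tn{y-\bar y}^2 .
\end{equation}
All norms below are finite. Indeed, Lipschitz maps, gradient queries and compression preserve square integrability, and the run has finitely many steps.

\subsection{Key Lemmas}
The first lemma describes a proximal step in an arbitrary direction $c$. Inequality \eqref{eq:descent} is the standard comparison with the exact step; see \cite{reddi} and \cite[Appendix A]{qiu}. Inequality \eqref{eq:short} is a rough form of the classical fact that the length of a proximal gradient step grows with the step size \cite[Ch.~10]{beck}. It takes the place of the subgradient bound.

\begin{lemma}[Proximal Step]\label{lem:prox}
Let Assumptions \ref{as:1} and \ref{as:2} hold, let $h(z)<\infty$ and $c\in\R^p$, and write $z^+=\prox_{\beta h}(z-\beta c)=z-\beta d$. Then
\begin{equation}\label{eq:descent}
\|G_\beta(z)\|^2+(1-L\beta)\|d\|^2\le\frac2\beta\big(F(z)-F(z^+)\big)+\|c-\nabla f(z)\|^2 .
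\end{equation}
Moreover, for $0<s\le\beta$,
\begin{equation}\label{eq:short}
\|\prox_{sh}(z-sc)-z\|\le2\beta\|G_\beta(z)\|+s\|c-\nabla f(z)\| .
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

The second lemma treats momentum and compression alike. It concerns a damped sequence driven by a centered noise $\zeta$ and an input $u$. The input may depend on the noise in any way. This matters because the local models depend on the samples drawn in the same round.

\begin{lemma}[Damped Sequence]\label{lem:damp}
Let $\rho\in[0,1)$, and let $(y_i^t)_{0\le t\le T}$, $(\zeta_i^t)_{0\le t<T}$ and $(u_i^t)_{0\le t<T}$ be square integrable. Suppose that, for all $i$ and $t<T$, $y_i^t$ is $\mathcal F_t$-measurable, $\E[\zeta_i^t\mid\mathcal F_t]=0$, and
\[
\E\|y_i^{t+1}\|^2\le\E\|\rho y_i^t+\zeta_i^t+u_i^t\|^2 .
\]
Then, with $m:=\frac1N\sum_i\E\|y_i^0\|^2+\tn{\zeta}^2$,
\[
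\tn{y}\le\sqrt{\frac{m}{1-\rho}}+\frac{\tn{u}}{1-\rho}.
\]
\end{lemma}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

We now turn to FedCEF. Its momentum and compression errors are
\[
a_i^t:=v_i^t-\nabla f_i(z^t),\qquad r_i^t:=v_i^t-c_i^t\qquad(0\le t\le T).
\]
For $0\le t<T$, let $d^t:=(z^t-z^{t+1})/\beta$ be the server direction, and let $b_i^{t,k}:=\nabla f_i(x_i^{t,k})-\nabla f_i(z^t)$ be the bias due to client drift. Put
\[
\Gamma:=\tn{(G_\beta(z^t))_{0\le t<T}},\qquad D:=\tn{d},\qquad U:=\max_{0\le k<K}\tn{b^{\cdot,k}} .
\]
We abbreviate
\[
\delta:=1-q,\qquad \mu:=\min\{\eta,\delta\},\qquad S^2:=\frac{T\sigma^2}{KB},\qquad H^2:=\frac1N\sum_{i=1}^N\|\nabla f_i(z^0)\|^2 .
\]
The initialization and the noise enter through the constant $Q\ge0$ below. Adding the movement of the iterates gives a number $W$ that controls every error:
\begin{align}
Q^2&:=\Big(\frac{\|\nabla f(z^0)\|^2}{\eta}+\frac{\eta S^2}{N}\Big)+\frac{\eta^2}{\delta^2}\Big(\frac{H^2}{\eta}+\eta S^2\Big)+\frac{\eta^2S^2}{\delta},\label{eq:Q}\\
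W&:=Q+\frac{\eta U+L\beta D}{\mu}.\label{eq:W}
\end{align}

\begin{lemma}[Error Bounds]\label{lem:err}
Under Assumptions \ref{as:1}--\ref{as:4},
\begin{equation}\label{eq:err}
\tn{\bar a}\le W,\qquad \frac\eta\delta\tn{a}\le W,\qquad \tn{r}\le2W .
\end{equation}
If also $\alpha K\le\beta\le\mu/(25L)$, then
\begin{equation}\label{eq:loop}
21W\le25Q+2\Gamma+D .
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

\subsection{Main Convergence Result}
Summing \eqref{eq:descent} over the rounds and inserting Lemma \ref{lem:err} gives the convergence bound.

\begin{theorem}[Convergence of FedCEF]\label{thm}
Let Assumptions \ref{as:1}--\ref{as:4} hold, and let
\begin{equation}\label{eq:step}
\beta\le\frac{\min\{\eta,1-q\}}{25L},\qquad \eta_g\ge1 .
\end{equation}
Then, for every $T\ge1$,
\begin{align}
\frac1T\sum_{t=0}^{T-1}\E\|G_\beta(z^t)\|^2
&\le\frac{3(F(z^0)-F^*)}{\beta T}+\frac{48}{T}\Big(\frac{\|\nabla f(z^0)\|^2}{\eta}+\frac{\eta H^2}{(1-q)^2}\Big)\nonumber\\
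&\quad+48\Big(\frac\eta N+\frac{\eta^2}{1-q}+\frac{\eta^3}{(1-q)^2}\Big)\frac{\sigma^2}{KB}.\label{eq:main}
\end{align}
\end{theorem}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

The original theorem is stated in terms of the initial value of the potential in \cite[Section IV-B]{qiu}. Its weights are specified in \cite[Appendix F]{qiu}, where $z^{-1}=z^0$. Since $v_i^0=c_i^0=0$, that value is
\[
\Psi^0=F(z^0)-F^*+\frac{8\beta}{\eta}\|\nabla f(z^0)\|^2+\frac{70\eta\beta}{(1-q)^2}H^2 .
\]

\begin{corollary}[Theorem 1 of Qiu et al.]\label{cor}
Let Assumptions \ref{as:1}--\ref{as:4} hold, and let
\[
\beta\le\frac{\min\{\eta^2,(1-q)^2\}}{25L},\qquad
\eta_g\ge\frac{\sqrt{16(1-q)^2+161\eta^2}}{5\eta(1-q)} .
\]
Then, with $\gamma=0.15$ and for any $B_h\ge0$,
\[
\frac1T\sum_{t=0}^{T-1}\E\|G_\beta(z^t)\|^2\le\frac{\Psi^0}{\gamma\beta T}+\mathcal C_{\rm stoc}\frac{\sigma^2}{KB}+\mathcal C_{\rm approx}\frac{L^2\beta^2}{\eta_g^2}B_h^2 ,
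\]
where
\[
\mathcal C_{\rm stoc}=6.7\Big(\frac{17\eta}{N}+\frac{14\eta^2}{1-q}+\frac{140\eta^3}{(1-q)^2}\Big),\qquad
\mathcal C_{\rm approx}=\frac{18.4}{\gamma}\Big(16+\frac{161\eta^2}{(1-q)^2}\Big).
\]
\end{corollary}
\begin{IEEEproof}
The hypotheses imply \eqref{eq:step}, because $\mu^2\le\mu$ and $\eta_g\ge\sqrt{161}/5>1$. Now compare with \eqref{eq:main} term by term: $3\le1/\gamma$, $48\le8/\gamma\le70/\gamma$, and $48\le6.7\min\{17,14,140\}$. The $B_h$ term is nonnegative.
\end{IEEEproof}

\begin{remark}[Residual Error]
For $\sigma=0$, \eqref{eq:main} is $\mathcal O(1/T)$ with no residual. For $\sigma>0$ and $T\ge NKB/(1-q)^2$, take $\eta=\sqrt{NKB/T}$ and $\beta=\eta/(25L)$. With the problem data fixed, the bound becomes
\[
\frac{75L(F(z^0)-F^*)+48\|\nabla f(z^0)\|^2+48\sigma^2}{\sqrt{NKBT}}+\mathcal O(1/T).
\]
\end{remark}

\section{Conclusion}
In the trajectory norm, the momentum and compression errors of FedCEF obey one damping estimate, and the client drift obeys a linear inequality. Together with the standard proximal descent step, these give the theorem of \cite{qiu} under weaker hypotheses and without its subgradient residual.

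\appendices

\section{Proof of Lemma \ref{lem:prox}}
Write $G=G_\beta(z)$ and $y=z-\beta G$. By \eqref{eq:opt}, $d-c\in\partial h(z^+)$ and $G-\nabla f(z)\in\partial h(y)$. These two subgradients and smoothness give
\begin{align*}
h(z^+)-h(y)&\le\beta\langle d-c,\,G-d\rangle,\\
h(y)-h(z)&\le\beta\langle\nabla f(z)-G,\,G\rangle,\\
f(z^+)-f(z)&\le-\beta\langle\nabla f(z),d\rangle+\tfrac12L\beta^2\|d\|^2 .
\end{align*}
Adding them, we get
\[
\frac{F(z^+)-F(z)}{\beta}\le\langle\nabla f(z)-c,\,G-d\rangle+\langle d,G\rangle-\|G\|^2-\Big(1-\frac{L\beta}2\Big)\|d\|^2 .
\]
Bounding the first inner product by $\frac12\|c-\nabla f(z)\|^2+\frac12\|G-d\|^2$ yields \eqref{eq:descent}.

By \eqref{eq:opt} again, the subgradient at $y$ shows that $y=\prox_{sh}\big(z-s\nabla f(z)-(\beta-s)G\big)$. Since $\prox_{sh}$ is $1$-Lipschitz,
\[
\|\prox_{sh}(z-sc)-y\|\le\beta\|G\|+s\|c-\nabla f(z)\| .
\]
Adding $\|y-z\|=\beta\|G\|$ gives \eqref{eq:short}.\hfill$\blacksquare$

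\section{Proof of Lemma \ref{lem:damp}}
Set $\tilde y_i^0=y_i^0$ and $\tilde y_i^{t+1}=\rho y_i^t+\zeta_i^t$. The hypothesis and the triangle inequality give $\tn{y}\le\tn{\tilde y}+\tn{u}$. Since $\E\langle y_i^t,\zeta_i^t\rangle=0$, we have $\tn{\tilde y}^2\le m+\rho^2\tn{y}^2$. Hence
\[
\tn{y}\le\varphi(\tn{y})+\tn{u},\qquad\text{where }\varphi(Y):=\sqrt{m+\rho^2Y^2}.
\]
The function $\varphi$ is $\rho$-Lipschitz and fixes $Y_*=\sqrt{m/(1-\rho^2)}$. So either $\tn{y}\le Y_*$, or $\tn{y}-Y_*\le\rho(\tn{y}-Y_*)+\tn{u}$. In both cases $\tn{y}\le Y_*+\tn{u}/(1-\rho)$. Finally, $Y_*\le\sqrt{m/(1-\rho)}$.\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:err}}
Let $\xi_i^{t,k}=g_i^{t,k}-\nabla f_i(x_i^{t,k})$, so that $g_i^{t,k}=\nabla f_i(z^t)+b_i^{t,k}+\xi_i^{t,k}$. Let $b_i^t$ and $\xi_i^t$ be the averages of $b_i^{t,k}$ and $\xi_i^{t,k}$ over $0\le k<K$. Then $\tn{b}\le U$. By Assumption \ref{as:3}, the $\xi_i^{t,k}$ are centered given $\mathcal F_t$ and pairwise orthogonal in $L^2$. Therefore
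\begin{equation}\label{eq:noise}
\tn{\xi}\le S,\qquad \tn{\bar\xi}\le S/\sqrt N,\qquad \tn{\textstyle\sum_{\ell<k}\xi^{\cdot,\ell}}\le KS\quad(k\le K).
\end{equation}

\textbf{Momentum.} By \eqref{eq:v},
\[
a_i^{t+1}=(1-\eta)a_i^t+\eta\xi_i^t+\big[\eta b_i^t+\nabla f_i(z^t)-\nabla f_i(z^{t+1})\big],\qquad a_i^0=-\nabla f_i(z^0).
\]
The bracket, and hence its client average, has trajectory norm at most $\eta U+L\beta D$. Apply Lemma \ref{lem:damp} with $\rho=1-\eta$ to $\bar a$ and to $a$:
\[
\tn{\bar a}\le\sqrt{\frac{\|\nabla f(z^0)\|^2}{\eta}+\frac{\eta S^2}N}+\frac{\eta U+L\beta D}{\eta},\qquad
\tn{a}\le\sqrt{\frac{H^2}{\eta}+\eta S^2}+\frac{\eta U+L\beta D}{\eta}.
\]
By \eqref{eq:Q} and \eqref{eq:W}, these imply the first two bounds in \eqref{eq:err}.

\textbf{Compression.} The input of the compressor in \eqref{eq:c} is $v_i^{t+1}-c_i^t=r_i^t+\eta\xi_i^t+\eta(b_i^t-a_i^t)$, and $r_i^{t+1}$ is this input minus its compression. By Assumption \ref{as:4},
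\[
\E\|r_i^{t+1}\|^2\le\E\|qr_i^t+q\eta\xi_i^t+q\eta(b_i^t-a_i^t)\|^2,\qquad r_i^0=0 .
\]
Lemma \ref{lem:damp} with $\rho=q$ gives the third bound:
\[
\tn{r}\le\Big(\frac{\eta S}{\sqrt\delta}+\frac{\eta U}{\delta}\Big)+\frac\eta\delta\tn{a}\le W+W .
\]

\textbf{Client drift.} Let $e_i^t=c_i^t-\nabla f_i(z^t)=a_i^t-r_i^t$. The local directions in \eqref{eq:x} satisfy
\[
g_i^{t,\ell}+c^t-c_i^t-\nabla f(z^t)=b_i^{t,\ell}+\xi_i^{t,\ell}-(e_i^t-\bar e^t).
\]
For $1\le k<K$, apply \eqref{eq:short} with $s=k\alpha\le\beta$ and with $c$ the mean of the first $k$ local directions:
\[
\|x_i^{t,k}-z^t\|\le2\beta\|G_\beta(z^t)\|+\alpha\Big\|\sum_{\ell<k}\big(b_i^{t,\ell}+\xi_i^{t,\ell}-(e_i^t-\bar e^t)\big)\Big\| .
\]
This also holds trivially for $k=0$. Use $\|b_i^{t,k}\|\le L\|x_i^{t,k}-z^t\|$, take trajectory norms, and maximize over $k$. By \eqref{eq:center}, \eqref{eq:noise} and $\alpha K\le\beta$,
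\[
U\le L\beta\big(2\Gamma+U+S+\tn{a}+\tn{r}\big).
\]
Insert this in \eqref{eq:W}, using $25L\beta\le\mu$ and $\eta\le1$:
\[
25(W-Q)\le2\Gamma+D+\eta(S+U)+\eta\tn{a}+\tn{r}\le2\Gamma+D+4W .
\]
The last step uses \eqref{eq:err} and $\eta(S+U)\le Q+\eta U\le W$. Rearranging gives \eqref{eq:loop}.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm}}
Condition \eqref{eq:step} says that $\alpha K\le\beta\le\mu/(25L)$, so Lemma \ref{lem:err} applies. Let $E$ be the trajectory norm of the server's error
\[
c^{t+1}-\nabla f(z^t)=\bar a^{t+1}-\bar r^{t+1}+\nabla f(z^{t+1})-\nabla f(z^t),\qquad 0\le t<T .
\]
By \eqref{eq:center}, \eqref{eq:err}, \eqref{eq:loop} and $L\beta\le1/25$,
\[
E\le3W+L\beta D\le\frac{25Q+2\Gamma+D}{7}+\frac D{25}\le4Q+\frac27(\Gamma+D).
\]
Hence $E^2\le32Q^2+\frac{16}{49}(\Gamma^2+D^2)\le32Q^2+\frac13(\Gamma^2+D^2)$. Apply \eqref{eq:descent} to each step \eqref{eq:z}, sum over $t<T$, use $F(z^T)\ge F^*$, and take expectations:
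\[
\Gamma^2+\frac{24}{25}D^2\le\frac2\beta\big(F(z^0)-F^*\big)+32Q^2+\frac13(\Gamma^2+D^2).
\]
It follows that $\Gamma^2\le3(F(z^0)-F^*)/\beta+48Q^2$. Dividing by $T$ and substituting \eqref{eq:Q} gives \eqref{eq:main}.\hfill$\blacksquare$

\end{document}
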